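# The Price of Transcript Supervision for Slow Actions in Uncertain Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly-supervised action segmenters are trained to agree with some alignment of a transcript, but are judged against the true alignment. We prove that the two criteria are equivalent up to a factor that does not depend on the length of the video, the number of labels or the segmenter.

Suppose that actions last between $L$ and $U$ frames and that the training alignments respect these bounds. Suppose also that the next action cannot be guessed from the past, nor the previous one from the future, with probability above $p<1$, once an average of $\rho$ boundary frames per segment is set aside. Then every segmenter with receptive radius $r$ has frame error $R$ and alignment error $V$ satisfying
$$V\le R\le K\Big(V+\frac{2(2r+\rho)}{L}\Big),\qquad K=1+O(\sqrt s+s),\quad s=\frac UL\cdot\frac p{1-p}.$$
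No generative model, Markov property or realizability is assumed. For $U\ge4L$, the order of $K-1$ is optimal for every $p$. For $U>L$, no learner that uses only transcripts can guarantee a factor below $1/(2(1-p))$. In a hierarchical process where the action label drives a uniformly mixing visual chain, the factor improves to one for sufficiently accurate segmenters, with an additive term of order $(\log U)/L$ when $U/L$, $r$ and the mixing rate are fixed.

## 1. Introduction

In transcript-supervised action segmentation, a training video comes with the ordered list of its actions and no timing. A standard approach aligns the transcript to the current predictions and treats the result as frame labels [6, 13, 18]. There are exponentially many alignments, and the one selected is favorable to the model. A small training loss could therefore mean that the model is right, or that the alignment has concealed its mistakes.

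Huang et al. [8] propose a structural reason why the task should be feasible. In their Hierarchical Action Learning (HAL) model, visual variables change quickly, while action variables change slowly and receive fresh randomness only when a new action starts. Their theory concerns identifiability of the latent action up to an unknown invertible map. It does not involve the transcript, so it leaves open whether training on transcripts produces correct frame labels.

We answer this question using the structure that HAL singles out. An alignment can conceal an error only by giving the frame a label from another position in the transcript. The prediction at that frame is then a correct guess about a later or an earlier action. If new actions bring fresh randomness and visual memory is short, a segmenter that sees only nearby frames cannot guess reliably. The difficulty is that the alignment decides with hindsight which guesses count. We show that slowness makes this hindsight cheap: the relevant part of an alignment has a short description whose length is controlled by the mistakes, rather than by the length of the video.

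Our results assume bounded durations and, except for Theorem 4, a finite receptive radius.

- **A comparison inequality (Theorem 1).** Frame error is at most $K$ times the sum of the alignment error, a boundary term and a term for predictable transitions. Minimizing the empirical alignment error is therefore an agnostic learning rule with approximation factor $K$, up to these terms (Corollary 1).
- **The hierarchical process (Theorem 2).** Theorem 1 applies to HAL's process when the action order is uncertain and the visual chain mixes uniformly. If the visual dynamics depend only on the action label, the factor disappears for sufficiently accurate segmenters.
- **Lower bounds (Theorems 3 and 4).** The order of $K-1$ is optimal when $U\ge4L$. A factor of order $1/(1-p)$ and an additive term of order $\rho/L$ are unavoidable for any learner.

These are statements about risks and samples. We do not claim that the alignment error can be minimized efficiently.

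## 2. Related Works

### 2.1. Weakly-Supervised Action Segmentation

ISBA [6], NN-Viterbi [13] and ATBA [18] construct frame labels by aligning transcripts, and HAL [8] builds on ATBA. The evidence that these labels are accurate is empirical. In speech recognition, Zeyer et al. describe how label positions can drift away from the evidence in recurrent networks [19]. They also prove that CTC training can fail on a very simple example [20]. These findings motivate restrictions on the receptive field and on the admissible alignments.

### 2.2. Learning from Partial Labels

Our alignment error is the infimum loss of Cabannes et al. [2] for the Hamming distance. The closest earlier comparison inequality is that of Cour et al. [4]. It bounds the true risk by the partial-label risk divided by one minus an ambiguity degree; see also [10]. Wang et al. [17] treat weak labels that are functions of several hidden labels, under the assumption that the underlying instances are independent and identically distributed.

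### 2.3. Causal Representation Learning

CtrlNS [15], CHiLD [9] and recent work on regime-switching models [1] study recovery of latent variables by a generative model that matches the observed distribution. Our main theorem concerns a segmenter that may be misspecified and need not model the frames.

## 3. Preliminaries

### 3.1. Data Generation Process

A video has a random number $M\ge1$ of segments, with $\mathbb EM<\infty$. Its transcript $A=(a_1,\dots,a_M)$ takes values in a finite label set $\mathcal A$, with $a_i\ne a_{i+1}$. Segment $i$ has $d_i$ frames, and $T=\sum_id_i$. Frame $t$ is denoted by $\mathbf x_t$. It belongs to segment $\alpha(t)$ and has label $y_t=a_{\alpha(t)}$. All spaces are standard Borel. In Theorem 1 the joint law of these variables is arbitrary.

The *hierarchical process* is the following special case, which contains the process of [8]. First the transcript, the durations and a latent action path $\mathbf c_{1:T}$ are drawn. Given these, the visual variables form a Markov chain with an arbitrary initial law:
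$$\mathbf v_t\sim P_{\mathbf c_t}(\mathbf v_{t-1},\cdot),\qquad \mathbf x_t=g(\mathbf v_t).\tag{1}$$
The path $\mathbf c$ may evolve within a segment, for instance through HAL's deterministic pseudo-states. The map $g$ need not be invertible.

### 3.2. Problem Statement

A segmenter $f$ maps frames to labels $f(\mathbf x)\in\mathcal A^T$. The learner observes independent pairs $(\mathbf x,A)$ and seeks a small frame error
$$R(f)=\frac{\mathbb E\,\mathrm{err}(f(\mathbf x))}{\mathbb ET},\qquad \mathrm{err}(h)=\#\{t:h_t\ne y_t\}.$$
Thus $1-R(f)$ is the population value of the Mean-over-Frames score.

## 4. Approach

### 4.1. Augmented Data Generation Process

Frames near a boundary may reveal the neighboring action. To separate this effect from the predictability of the action order, we augment the video with a second one, used only in the analysis.

A *reference video* $\tilde{\mathbf x}_{1:T}$ is any sequence, defined jointly with the video, that agrees with $\mathbf x$ in segment $i$ except on a prefix and a suffix of total length $\rho_i$. For example, one can blank the frames near each boundary, or restart the visual chain at each boundary and couple it to the original. The *record* of segment $i$ is
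$$\omega_i=(a_i,\ d_i,\ \tilde{\mathbf x}\text{ on segment }i).$$

### 4.2. Learning by Duration-Constrained Alignment

Fix integers $1\le L\le U$ and put $\Lambda=U/L$. An *alignment* is a nondecreasing map $\beta:\{1,\dots,T\}\to\{1,\dots,M\}$ that gives every index between $L$ and $U$ frames. For predictions $h$, frame $t$ is *matched* if $h_t=a_{\beta(t)}$, and is a *mismatch* otherwise. Define
$$\mathrm{loss}(h)=\min_\beta\#\{t:h_t\ne a_{\beta(t)}\},\qquad V(f)=\frac{\mathbb E\,\mathrm{loss}(f(\mathbf x))}{\mathbb ET}.$$
The loss can be computed from $h$ and $A$ by dynamic programming. The learning rule minimizes its sum over the training videos.

**Intuition:** This loss is bounded by the usual cross-entropy objectives. If $h_t$ maximizes a probability vector $q_t$, then $\mathbf 1\{h_t\ne a\}\le-\log_2q_t(a)$. Hence, for any probability weights $\nu$ on alignments,
$$\mathrm{loss}(h)\le-\log_2\sum_\beta\nu(\beta)\prod_tq_t(a_{\beta(t)}).$$
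An upper bound on $R$ in terms of $V$ therefore also applies to pseudo-label and normalized full-sum losses whose alignments respect the duration bounds.

### 4.3. Comparison with Existing Methods

The non-ambiguity conditions of [2, 4, 10] fail for whole videos, because two alignments of one transcript are always candidates together. The independence assumption of [17] fails because consecutive frames usually share a label. We allow both features.

The proof uses the method of mixtures for supermartingales [14, 16], with a prior on changing offsets in the spirit of tracking experts [7]. The square root in $K$ comes from coarse-graining, as in last-passage estimates [3, 11]. It parallels the order $k^{-1/2}$ for longest common subsequences over $k$ letters [5]. The new ingredients are a causal counter that approximates all alignments up to an offset, and a clock that advances only at errors.

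## 5. Theoretical Analysis

**Definition 1 (Local Segmenter).** A segmenter has *radius* $r$ if $f(\mathbf x)_t=F(\mathbf x_{t-r},\dots,\mathbf x_{t+r})$ for a measurable map $F$, with padding at the ends of the video.

**Definition 2 (Predictability).** For $i\le M$, the *forward predictability* of the records is
$$\pi_i^+=\max_{a\in\mathcal A}\ \mathbb P(M>i,\ a_{i+1}=a\mid\omega_1,\dots,\omega_i).$$
The *backward predictability* $\pi^-_i$ is the same quantity for the reversed sequence $(\omega_M,\dots,\omega_1)$. For $p\in(0,1)$, put
$$D=\#\{i\le M:\pi_i^+>p\}+\#\{i\le M:\pi_i^->p\}.$$

### 5.1. Equivalence of Frame Error and Alignment Error

**Lemma 1 (Causal Segment Counter).** *There are integers $N(t)$, determined by $h_1,\dots,h_t$ and $L$, with the following property. For every transcript and every alignment $\beta$ with $Y$ mismatches, there is an integer sequence $O(t)$ with $O(1)=0$ such that:*

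1. *the total variation $S=\sum_t|O(t+1)-O(t)|$ is at most $12Y/L$;*
2. *$|\beta(t)-N(t)-O(t)|\le1$ for all $t$;*
3. *all but at most $4Y$ frames are **regular**, meaning that they are matched and satisfy $\beta(t)=N(t)+O(t)$.*

**Theorem 1 (Comparison Inequality).** *Fix $p\in(0,1)$ and a reference video, and assume:*

- *A1 (**Slow Actions**): $L\le d_i\le U$ for all $i$.*
- *A2 (**Visual Memory**): $\mathbb E\sum_i\rho_i\le\rho\,\mathbb EM$.*
- *A3 (**Uncertain Order**): $\mathbb ED\le\eta\,\mathbb EM$.*

*Then every segmenter $f$ of radius $r$ satisfies*
$$V(f)\le R(f)\le K\big(V(f)+\Delta\big),\qquad \Delta=\frac{2(2r+\rho)}L+\Lambda\eta,\tag{2}$$
*where $K=1+C(\sqrt s+s)$, $s=\Lambda p/(1-p)$, and $C$ is an absolute constant.*

**Intuition and Proof Sketch:** Treat an erroneous prediction $h_t$ as a bet that the action with index $N(t)+O(t)$ is $h_t$. If that index lies in the future and $O$ is fixed in advance, the bet wins with probability at most $p$. We pay for choosing $O$ with hindsight through its description length. By Lemma 1, its changes are charged to mismatches. Recording $O$ only once per block of errors makes error-free parts of the video cost nothing. Bets on earlier actions are handled by reversing time. The full proof is in Section 8.3.

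**Corollary 1 (Agnostic Learning from Transcripts).** *Assume A1–A3, $|\mathcal A|\ge2$ and $T\le T_{\max}$. Let $\mathcal F$ be a class of radius-$r$ segmenters whose maps $F$ have Natarajan dimension at most $d$, where $d\ge1$, with the usual measurability conventions. Let $\hat f\in\mathcal F$ minimize the total loss on $n$ independent videos. With probability at least $1-\delta$,*
$$V(\hat f)\le\inf_{\mathcal F}R+\varepsilon_n\qquad\text{and}\qquad R(\hat f)\le K\Big(\inf_{\mathcal F}R+\varepsilon_n+\Delta\Big),$$
*where, for an absolute constant $C_1$,*
$$\varepsilon_n=C_1\frac{T_{\max}}{\mathbb ET}\sqrt{\frac{d\log(nT_{\max}|\mathcal A|)+\log(2/\delta)}{n}}.$$

### 5.2. Guarantees for the Hierarchical Process

**Theorem 2 (Hierarchical Process).** *Suppose the video follows (1) and satisfies A1. Assume further:*

- *A4 (**Uncertain Latent Order**): the action records $(a_i,d_i,\mathbf c\text{ on segment }i)$ have forward and backward predictabilities at most $p$.*
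- *A5 (**Fast Visual Mixing**): $\|P_{\mathbf c}(\mathbf v,\cdot)-P_{\mathbf c}(\mathbf v',\cdot)\|_{\rm TV}\le1-\gamma$ for all $\mathbf c,\mathbf v,\mathbf v'$, where $0<\gamma\le1$.*

*Let $f$ have radius $r$, and put $\tau=2r+1/\gamma$.*

*(a) A2 and A3 hold with $\rho=1/\gamma$ and $\eta=0$. Thus $R(f)\le K(V(f)+2\tau/L)$.*

*(b) Suppose also that $\mathbf c_t=y_t$. Let $\mu$ be the smallest positive value of $\mathbb E\#\{t:y_t=a\}/\mathbb ET$ over labels $a$. If $K(V(f)+3\tau/L)\le\mu/4$, then, for an absolute constant $C_2$,*
$$R(f)\le V(f)+C_2\,\frac{\Lambda\tau^2\log(2U)}L.$$

In the setting of (b) and Corollary 1, suppose that $K(\inf_{\mathcal F}R+\varepsilon_n+3\tau/L)\le\mu/4$. Then with probability at least $1-\delta$,
$$R(\hat f)\le\inf_{\mathcal F}R+\varepsilon_n+C_2\,\frac{\Lambda\tau^2\log(2U)}L.$$
Transcripts then attain the fully supervised optimum up to sampling error and a term controlled by the two timescales, even when that optimum is not zero.

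**Proof Sketch:** For (a), restart the visual chain at every boundary. For (b), part (a) shows that $f$ is correct on at least three quarters of the frames of every action. Relabeling a long stretch then increases the loss, so an alignment can conceal only short bursts of errors. See Section 8.4.

## 6. Case Studies

Explicit examples show the limits of (2). They are given in Section 8.5, and use label sets whose size may depend on the parameters.

**Theorem 3 (Sharpness of the Factor).** *There is an absolute constant $c>0$ with the following property. For all $U\ge4L$ and $p\in(0,1)$, some distribution satisfying A1–A3 with $\rho=\eta=0$ admits a radius-$0$ segmenter with $R(f)>0$ and*
$$R(f)\ge\big(1+c(\sqrt s+s)\big)V(f).$$

**Theorem 4 (Limits of All Learners).** *Let $U>L$ and $p\in(0,1)$. Consider any learner that receives any number of pairs $(\mathbf x,A)$ and returns a segmenter $\hat f$, local or not. Let $R^*$ be the least frame error of a radius-$0$ segmenter.*

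*(a) Some distribution satisfying A1–A3 with $\rho=\eta=0$ has $\mathbb ER(\hat f)\ge R^*/(2(1-p))>0$.*

*(b) For every integer $1\le b\le\min(L,U-L)$, some distribution satisfying A1–A3 with $\rho=b/2$ and $\eta=0$ has $R^*=0$ and $\mathbb ER(\hat f)\ge\rho/(3L)$.*

## 7. Summary

When actions are long compared with the visual memory and the receptive field, and their order is uncertain, duration-constrained alignment error controls frame error in videos of any length. For $U\ge4L$, the worst-case factor is $1+\Theta(\sqrt s+s)$. Two questions remain open: whether another loss can remove the dependence on $U/L$, and when the alignment error can be minimized efficiently.

---

# Supplementary Material

## 8. Proof

### 8.1. Useful Theorems and Lemmas

We use three standard facts.

**F1 (Ville [16]).** A nonnegative supermartingale has an almost surely finite supremum.

**F2 (Azuma–Hoeffding).** Suppose each of $k$ martingale differences lies, given the past, in an interval of length $\tau$. Then their sum is at least $u>0$ with probability at most $\exp(-2u^2/(k\tau^2))$.

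**F3 (Uniform convergence; [12, Chapters 26 and 29]).** A class of Natarajan dimension at most $d$ induces at most $(k|\mathcal A|^2)^d$ labelings of $k$ points. Suppose a class of $[0,1]$-valued functions has at most $G$ restrictions to any $n$ points. Then, with probability at least $1-\delta$, all its empirical means over $n$ independent samples are within $O\big(\sqrt{\log(2G/\delta)/n}\big)$ of their expectations.

### 8.2. Proof of Lemma 1

Put $\ell=\lceil L/2\rceil$ and divide time into cells $I_k=\{(k-1)\ell+1,\dots,k\ell\}$. For a complete cell $I_k$, let $\sigma_k$ be its most frequent prediction, with ties broken by a fixed order. Let $\sigma_0$ be a symbol that is not a label. Define
$$N_k=\#\{1\le i\le k:\sigma_i\ne\sigma_{i-1}\},\qquad N(t)=N_k+\mathbf 1\{h_t\ne\sigma_k\}\quad(t\in I_{k+1}).$$
Then $N(t)$ depends only on $h_1,\dots,h_t$.

Fix $\beta$. Any $2\ell\le L+1$ consecutive frames receive at most two indices, and adjacent transcript labels differ. So for $t'\le t$ within two consecutive cells,
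$$\beta(t)-\beta(t')=\mathbf 1\{a_{\beta(t)}\ne a_{\beta(t')}\}.\tag{3}$$

Call a complete cell *dirty* if it has at least $\ell/3$ mismatches, and *clean* otherwise. There are at most $3Y/\ell$ dirty cells. In a clean cell, more than $2\ell/3$ frames are matched, and they carry at most two labels. Thus $\sigma_k$ occurs more than $\ell/3$ times, and so occurs at some matched frame $t_k\in I_k$. In a dirty cell, choose any $t_k\in I_k$. Put $j_k=\beta(t_k)$ and $j_0=0$, and regard cell $0$ as clean.

For $t\in I_{k+1}$ define $O(t)=j_k-N_k$. Then $O(1)=0$, and
$$\beta(t)-N(t)-O(t)=[\beta(t)-j_k]-\mathbf 1\{h_t\ne\sigma_k\}.$$
For $k=0$ both terms on the right equal $1$. For $k\ge1$ both lie in $\{0,1\}$, and by (3) they are equal if $t$ is matched and $I_k$ is clean. This proves (2). It also proves (3) of the lemma, since there are $Y$ mismatches and at most $3Y$ frames in cells that follow a dirty cell.

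The jump of $O$ between $I_{k+1}$ and $I_{k+2}$ is
$$[j_{k+1}-j_k]-\mathbf 1\{\sigma_{k+1}\ne\sigma_k\}.$$
It has absolute value at most $1$, and vanishes if cells $k$ and $k+1$ are both clean. Hence $S\le6Y/\ell\le12Y/L$. ∎

### 8.3. Proofs of Theorem 1 and Corollary 1

By A1, $\alpha$ is an alignment, so $V(f)\le R(f)$. We prove the other inequality in six steps.

**Step 1: localizing the predictions.** Put $h_t=F(\tilde{\mathbf x}_{t-r},\dots,\tilde{\mathbf x}_{t+r})$ if this window lies inside one segment, and $h_t=y_t$ otherwise. On segment $i$, the sequence $h$ is a function of $\omega_i$, and it differs from $f(\mathbf x)$ in at most $2r+\rho_i$ places. Write
$$X=\mathrm{err}(h),\qquad Y=\mathrm{loss}(h),\qquad \bar X=\mathbb EX,\qquad \bar W=\mathbb EY+U\,\mathbb ED.$$
It suffices to prove
$$\bar X\le K\bar W.\tag{4}$$
Indeed, changing one prediction changes each of $\mathrm{err}$ and $\mathrm{loss}$ by at most one, and $\mathbb ET\ge L\,\mathbb EM$. With $\delta_0=(2r+\rho)/L$, inequality (4) therefore gives $R(f)\le K(V(f)+\delta_0+\Lambda\eta)+\delta_0$. This implies the theorem.

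Let $\beta$ be the lexicographically first optimal alignment for $h$. Call index $i+1$ *scripted* if $\pi_i^+>p$. Let $H^+$ count the matched frames $t$ such that $h_t\ne y_t$, $\beta(t)>\alpha(t)$, and $\beta(t)$ is not scripted. Define $H^-$ in the same way after reversing time, using the same alignment.

A matched error has $\beta(t)\ne\alpha(t)$, and each index receives at most $U$ frames. So $X\le Y+UD+H^++H^-$, and
$$\bar X\le\bar W+\mathbb EH^++\mathbb EH^-.\tag{5}$$
We bound $\mathbb EH^+$. The same bounds hold for $\mathbb EH^-$ by reversing time.

**Step 2: concatenation.** Concatenate infinitely many independent copies of the video, with their predictions and alignments. Tag all labels and predictions in copy $k$ with $k$. Adjacent transcript labels are then still distinct. Number frames and segments consecutively, and let $\mathcal G_j$ be generated by the first $j$ tagged records.

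Index $j+1$ is scripted if the forward predictability of segment $j$, within its own copy, exceeds $p$. This event belongs to $\mathcal G_j$. If $j+1$ is not scripted, every tagged label $a$ predicted in the first $j$ segments satisfies
$$\mathbb P(a_{j+1}=a\mid\mathcal G_j)\le p.\tag{6}$$
For a label of the current copy this follows from Definition 2 and independence of the copies. For a label of an earlier copy the probability is zero.

**Step 3: a betting inequality.** Let $N$ be the counter of Lemma 1 for the concatenated predictions. Fix an integer $m\ge1$ and a map $\Gamma$ from $\mathbb Z^2$ to finite subsets of $\mathbb Z$. Group the error frames, in time order, into blocks of $m$.

A *strategy* is a sequence $\zeta=(u_q,u_q')_{q\ge1}$ of integer pairs, with $u_0=u_0'=0$. Under $\zeta$, an error frame $t$ in block $q$ bets that $a_j=h_t$, for every unscripted index $j$ such that
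$$j>\alpha(t),\qquad j-N(t)\in\Gamma(u_q,u'_q).$$
Let $n_j(a)$ be the number of bets that $a_j=a$. For fixed $\zeta$, it is finite and $\mathcal G_{j-1}$-measurable. Put
$$\mathrm{Bets}_J=\sum_{j\le J}\sum_an_j(a),\qquad \mathrm{Wins}_J=\sum_{j\le J}\min\{U,n_j(a_j)\}.$$
Let $Q_J$ be the number of blocks that meet the first $J$ segments, and put
$$\|\zeta\|_J=\sum_{q\le Q_J}\big(|u_q-u_{q-1}|+|u'_q-u'_{q-1}|\big),\qquad \psi=\log(1+(e-1)p).$$
Note that $\psi\le2p$ and $1-\psi\ge(1-e^{-1})(1-p)\ge(1-p)/2$.

**Lemma 2.** *There is an almost surely finite random variable $\Xi$ such that, simultaneously for all $J$ and $\zeta$,*
$$\mathrm{Wins}_J\le\psi\,\mathrm{Bets}_J+U\big(2Q_J+\tfrac32\|\zeta\|_J\big)+\Xi.$$

*Proof.* Fix $\zeta$ and $j$, and put $z_a=\min\{1,n_j(a)/U\}$. By (6) and convexity of $z\mapsto\log(1+p(e^z-1))$,
$$\mathbb E[e^{z_{a_j}}\mid\mathcal G_{j-1}]\le1+p\sum_a(e^{z_a}-1)\le\prod_a\big(1+p(e^{z_a}-1)\big)\le e^{\psi\sum_az_a}.$$
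So $Z_J^\zeta=\exp\{(\mathrm{Wins}_J-\psi\,\mathrm{Bets}_J)/U\}$ is a nonnegative supermartingale starting at $1$.

Average it over the prior under which all increments of $u$ and $u'$ are independent with mass function $k\mapsto\frac12\,3^{-|k|}$. The average $Z_J$ is again a nonnegative supermartingale. For each realization of the videos, $Z^\zeta_J$ depends only on the first $Q_J$ pairs of $\zeta$. Therefore
$$Z_J\ge4^{-Q_J}\,3^{-\|\zeta\|_J}\,Z_J^\zeta\qquad\text{for every }\zeta.$$
Take logarithms and put $\Xi=U\log\sup_JZ_J$, which is finite by F1. ∎

The lemma lets us choose $\zeta$ after seeing the videos. Consider the first $n$ copies, with $J$ segments and totals $X_n,Y_n,H^+_n$. Apply Lemma 1 to their concatenated alignment. It gives an offset $O$ with total variation $S\le12Y_n/L$.

Let $o_q$ and $o'_q$ be the minimum and maximum of $O$ over the frames of block $q$ that lie in these copies. Blocks occupy disjoint time ranges, so $\sum_q(o'_q-o_q)\le S$. Each of the sequences $(0,o_1,o_2,\dots)$ and $(0,o'_1,o'_2,\dots)$ samples $O$ in time order, and so has total variation at most $S$. Also $Q_J\le X_n/m+1$.

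**Step 4: betting on a single offset.** Take $\Gamma(u,u')=\{u\}$ if $u=u'$, and $\Gamma(u,u')=\emptyset$ otherwise. Choose $(u_q,u'_q)=(o_q,o'_q)$, so that $\|\zeta\|_J\le2S$.

Call block $q$ *flat* if $o_q=o'_q$. At most $S$ blocks are not flat. Let $H'$ be the number of regular frames in flat blocks that are counted by $H_n^+$. Then
$$H_n^+\le H'+4Y_n+mS.$$
Each frame counted by $H'$ places a correct bet on index $\beta(t)$, and at most $U$ such frames share an index. Thus $\mathrm{Wins}_J\ge H'$. Each frame places at most one bet, and every regular frame that bets is counted by $H'$. Thus $\mathrm{Bets}_J\le H'+4Y_n$. Lemma 2 gives
$$(1-\psi)H'\le4Y_n+2U(X_n/m+1)+3US+\Xi.$$

Take $m=\lceil8U/(1-\psi)\rceil\le9U/(1-\psi)$, and use $US\le12\Lambda Y_n$. Divide by $n$ and let $n\to\infty$. The strong law of large numbers yields
$$\mathbb EH^+\le\frac{\bar X}4+\frac{(8+144\Lambda)\,\mathbb EY}{1-\psi}\le\frac{\bar X}4+\frac{304\,\Lambda\bar W}{1-p}.$$
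Together with (5), this proves
$$\bar X\le\frac{1218\,\Lambda}{1-p}\,\bar W.\tag{7}$$

**Step 5: betting on an interval of offsets.** In proving (4) we may assume $\bar X>\bar W$. Then $\bar W>0$ by (7). Fix new integers $m,B\ge1$ and take
$$\Gamma(u,u')=\mathbb Z\cap[Bu-1,\ Bu'+B],\qquad (u_q,u'_q)=\big(\lfloor o_q/B\rfloor,\lfloor o'_q/B\rfloor\big).$$
By part 2 of Lemma 1, every frame counted by $H_n^+$ bets correctly on $\beta(t)$. So $\mathrm{Wins}_J\ge H_n^+$. Moreover $|\Gamma(u_q,u'_q)|\le o'_q-o_q+3B$, and rounding adds at most one to each increment. Hence
$$\mathrm{Bets}_J\le3BX_n+mS,\qquad\|\zeta\|_J\le2(S/B+Q_J).$$

Put $\bar S=12\bar W/L$. Lemma 2, the bound $\psi\le2p$ and the strong law give
$$\mathbb EH^+\le6pB\bar X+2pm\bar S+\frac{5U\bar X}m+\frac{3U\bar S}B.$$
Choose the deterministic values
$$B=\Big\lceil\sqrt{U\bar S/(p\bar X)}\Big\rceil,\qquad m=\Big\lceil\sqrt{U\bar X/(p\bar S)}\Big\rceil.$$
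Since $\bar S\le12\bar X$, we obtain
$$\mathbb EH^+\le6p\bar X+2p\bar S+16\sqrt{pU\bar X\bar S}\le30p\bar X+56\sqrt{\Lambda p\bar X\bar W}.$$
By (5), the ratio $\lambda=\bar X/\bar W>1$ satisfies
$$\lambda-1\le60p\lambda+112\sqrt{\Lambda p\lambda}.\tag{8}$$

**Step 6: conclusion.** If $p>1/120$, then (7) gives $\lambda\le146160\,s$.

If $p\le1/120$, then (8) gives $\lambda/2\le\sqrt\lambda\,(1+112\sqrt{\Lambda p})$, so $\sqrt\lambda\le2+224\sqrt{\Lambda p}$. Substituting this and $60p\lambda\le60p+(\lambda-1)/2$ into (8) gives
$$\lambda-1\le120p+224\sqrt{\Lambda p}\,\big(2+224\sqrt{\Lambda p}\big).$$
Since $p\le\Lambda p\le s$, inequality (4) holds in both cases with $C=1.5\cdot10^5$. ∎

**Proof of Corollary 1.** The losses on $n$ videos are determined by the values of $F$ on at most $nT_{\max}$ windows, and each loss lies in $[0,T_{\max}]$. By F3, with probability at least $1-\delta$,
$$V(\hat f)\le\inf_{\mathcal F}V+\varepsilon_n\le\inf_{\mathcal F}R+\varepsilon_n.$$
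Now apply Theorem 1 to $\hat f$. ∎

### 8.4. Proof of Theorem 2

**(a)** Condition on all action records. In each segment, run a second chain $\tilde{\mathbf v}$ with the same kernels, started from a fixed state $\mathbf v^*$ just before the segment. Couple its transitions maximally with those of $\mathbf v$, and keep the chains together from their first meeting to the end of the segment. Put $\tilde{\mathbf x}_t=g(\tilde{\mathbf v}_t)$.

By A5, the prefix before the meeting has expected length at most $\sum_{k\ge1}(1-\gamma)^k\le1/\gamma$. This proves A2.

Given all action records, the pieces of $\tilde{\mathbf x}$ in different segments are independent, and the law of piece $i$ depends only on action record $i$. So revealing the first $i$ pieces, in addition to the first $i$ action records, does not change the conditional law of the remaining action records. By A4 and the tower property, $\pi_i^+\le p$. The same argument applies in reverse order. Hence $D=0$.

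**(b)** By A5, each kernel $P_a$ has a unique invariant law. After $k$ steps from any start, the chain is within $(1-\gamma)^k$ of that law in total variation. Let $\theta_a$ be the probability that $F$ does not output $a$ on a stationary window of this chain.

Condition on the action records. Call a frame *interior* if its window lies inside its segment. In a segment with label $a$, the $k$-th interior frame has error probability within $(1-\gamma)^k$ of $\theta_a$. The expected number of errors in segment $i$ is therefore at least $d_i\theta_{a_i}-\tau$. Averaging over the records and using (a), every label $a$ that occurs satisfies
$$\mu\theta_a\le R(f)+\tau/L\le K(V(f)+3\tau/L)\le\mu/4.$$
Thus $\theta_a\le1/4$.

Condition on the action records again. For an interval $I$ inside a segment, let $G(I)$ be its number of errors minus its number of correct frames. Let $X_I$ count the errors at its interior frames. Then
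$$G(I)\le2X_I+4r-|I|,\qquad\mathbb EX_I\le|I|/4+1/\gamma.$$

The variable $X_I$ depends on at most $|I|+2r$ consecutive visual states. Reveal them in order. A newly revealed state lies in at most $2r+1$ windows. Changing it alters the conditional error probability of a window starting $k$ steps later by at most $(1-\gamma)^k$. So each martingale difference has conditional range at most
$$2r+1+\sum_{k\ge1}(1-\gamma)^k=\tau.$$
For $z\ge r$, put $u=z+|I|/4$, so that $|I|+2r\le4u$. By F2,
$$\mathbb P\big(G(I)\ge2\tau+2z\big)\le\mathbb P(X_I-\mathbb EX_I\ge u)\le e^{-z/(2\tau^2)}.$$
A segment contains at most $U^2$ intervals. A union bound and integration of the tail give, in each segment,
$$\mathbb E\max_I\max\{G(I),0\}=O(\tau^2\log(2U)).$$

Any alignment cuts a true segment into at most $\Lambda+2$ intervals on which its index is constant. If the label assigned to such an interval $I$ is the true one, errors and mismatches coincide on $I$. Otherwise every correct frame of $I$ is a mismatch, so errors exceed mismatches on $I$ by at most $G(I)$. Summing over intervals and segments gives
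$$\mathbb E[\mathrm{err}(f(\mathbf x))-\mathrm{loss}(f(\mathbf x))]=O\big(\Lambda\tau^2\log(2U)\big)\,\mathbb EM.$$
Divide by $\mathbb ET\ge L\,\mathbb EM$. ∎

### 8.5. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** In both examples below, the durations are deterministic and the labels are independent. No label has probability above $p$ at any position, and odd and even positions use disjoint alphabets. We take $\tilde{\mathbf x}_t=\mathbf x_t=(t,y_t)$, so $\rho=\eta=0$.

*Example 1: large $s$.* Fix $M\ge\Lambda+1$, with $d_1=U$ and $d_i=L$ for $i\ge2$. Each even position carries a special label $a^*$ with probability exactly $p$. The segmenter outputs $a^*$ on frames $L+1,\dots,U$, and the true label elsewhere. It makes $U-L$ errors.

Extend the label sequence beyond $M$ with the same law, and let $j$ be the first position that carries $a^*$. Then $\mathbb E(j-2)=2(1-p)/p$.

If $j\le M$, exchange the durations of indices $1$ and $j$. Under this alignment, a mismatch is either assigned to one of the indices $2,\dots,j-1$, or lies in one of the true segments $2,\dots,j-1$. So the loss is at most $2(j-2)L$. If $j>M$, the same bound holds because the loss is at most $U$. The expected loss is therefore at most $4L(1-p)/p$, and
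$$R(f)\ge\frac{(\Lambda-1)p}{4(1-p)}\,V(f)\ge\frac{3s}{16}\,V(f).$$

*Example 2: small $s$.* Assume first that $\Lambda p\le1$ and $p\le10^{-6}$. Put
$$k=\lceil1/p\rceil,\qquad B=\lceil(\Lambda p)^{-1/2}\rceil\le k,\qquad n=\lceil B\Lambda\rceil.$$
Take $M=8n$ segments of length $2L$, so that $T=16nL$. Labels are uniform on two alphabets of size $k$.

The segmenter ignores $y_t$. Immediately after frame $8nL$ it outputs $B$ consecutive runs of length $U$, with distinct labels from the odd alphabet. Elsewhere it outputs a label that occurs in no transcript. Its expected number of errors is at least $(1-p)T$.

There are $n$ odd indices in $(4n,6n]$, and $nB/k\ge1/2$. So with probability at least $1-e^{-1/2}>1/3$, one of them, say $j$, carries the label of some run. Give that run to index $j$. This extends to an alignment, because $U\ge4L$ and:

- the $j-1\in[4n,6n)$ earlier indices must share between $8nL$ and $9nL$ frames;
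- the $M-j\in[2n,4n)$ later indices must share between $7nL$ and $8nL$ frames.

The loss is then at most $T-U$. Since $T\le32BU\le64U/\sqrt{\Lambda p}$, the expected loss is at most $T(1-\sqrt{\Lambda p}/192)$. Using $2p\le\sqrt{\Lambda p}/1000$, we obtain
$$R(f)\ge\big(1+\sqrt{\Lambda p}/250\big)V(f).$$

*Combining the examples.* For $s\ge16$, Example 1 gives a factor of at least $1+(\sqrt s+s)/16$. For $s<16$, use Example 2 with $p'=\min\{p,1/\Lambda,10^{-6}\}$. The resulting distribution also satisfies A3 at level $p$. Since $\Lambda p\ge\min\{s/2,2\}$, we have $\Lambda p'\ge4\cdot10^{-6}\min\{s,1\}$. This gives the claim with an absolute constant $c$. ∎

**Proof of Theorem 4.** Let $M=2$ and $T=2L+b$, where $1\le b\le U-L$. Draw $a_1$ and $a_2$ independently from disjoint alphabets, each with largest probability exactly $p$. The first $L$ frames display $a_1$, and the last $L$ frames display $a_2$.

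Consider the two distributions with durations $(L+b,L)$ and $(L,L+b)$. In each part below they give the same law to $(\mathbf x,A)$, but give different labels to each of the $b$ middle frames. So any learner makes at least $b/2$ expected errors under one of them.

(a) Let the middle frames be blank, and take $\tilde{\mathbf x}=\mathbf x$. Then $\rho=\eta=0$. Under either distribution, the best radius-$0$ segmenter guesses the most likely label on the blank frames and makes $(1-p)b$ expected errors. The claim follows.

(b) Let the middle frames display the pair $(a_1,a_2)$, and blank them in $\tilde{\mathbf x}$. Then $\rho=b/2$ and $\eta=0$. Under either distribution, some radius-$0$ segmenter makes no errors. Under one of them, the learner has expected frame error at least $b/(2T)\ge b/(6L)=\rho/(3L)$. ∎

## 9. Discussion of the Results

**Slow actions and locality.** The bound is informative only if $2r+\rho$ is small compared with $L$. Dependence on $r$ is necessary for the alignment loss. Take durations $(L,L+r)$ with $r\le U-L$, and frames that display their labels. A segmenter that delays the boundary by $r$ frames has $V=0$ and $R=r/(2L+r)$. The theorem gives no guarantee for networks whose receptive field spans the whole video.

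**Uncertain order.** A3 permits long-range dependence, scene variables shared across a video, and feedback from the frames to the choice and duration of actions. Transitions that are more predictable than $p$ are charged through $\Lambda\eta$. For a completely fixed script the bound is vacuous. No general guarantee is possible in that case: with deterministic labels, the example in Theorem 4(a) has $R^*=0$, yet every learner still makes $b/2$ expected errors under one of the two distributions.

**Constants.** We have not optimized $C$. The value obtained here is too large to certify accuracy numerically on current benchmarks. Theorems 1 and 3 determine how the factor depends on the duration ratio and on the uncertainty of the action order.
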